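# The Effect of Depth on Goal-Directed Exploration: A Tight $b^{(1/4+o(1))d^2}$ Bound for Q-Learning with Action Penalties and Random Tie-Breaking in Deterministic State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long an uninformed agent needs to reach a goal in a deterministic state space of any finite size, if every state has at most $b$ actions and lies within distance $d$ of a goal. Koenig and Simmons showed that action penalties turn Q-learning from a random walk into an algorithm that is polynomial in the size of the state space. We determine how much this change can cost. A random walk needs $O(b^d)$ expected steps, which is optimal in the worst case. Zero-initialized Q-learning with action penalties, learning rate one and random tie-breaking needs $b^{(1/4+o(1))d^2}$ expected steps in the worst case. The lower bound holds with high probability, in state spaces where a random walk needs only $O(d)$ expected steps from every state. Without discounting, the exponent remains $\Theta(d^2)$ for every fixed learning rate and any number of planning updates. We also prove a lower bound for $\varepsilon$-greedy action selection with small $\varepsilon$.

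**Keywords:** action-penalty representation, complexity, goal-directed exploration, optimistic initialization, Q-learning, random walks, tie-breaking

## 1. Introduction

In a **goal-directed exploration problem**, an agent moves through an unknown state space until it first enters a goal state. How Q-learning behaves depends on the representation of this task. If the values start at zero and only goals are rewarded, it performs a random walk, which can take exponential time (Whitehead, 1991). If every action is penalized, it needs only $O(ed)$ steps, where $e$ counts the state-action pairs and $d$ is the largest goal distance (Koenig and Simmons, 1996).

The second guarantee says little about a very large state space in which a goal is always near. With at most $b$ actions per state, a random walk then succeeds in $O(b^d)$ expected steps, however large $e$ is. Q-learning with random tie-breaking also acts randomly in every new state, and in addition it learns. One might therefore expect that $O(ed)$ can be improved to roughly $\min(ed,b^d)$.

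We show that a size-independent bound exists, but that its exponent is quadratic. The worst-case expected number of steps lies between
$$b^{\,d^2/4-O(d\log d)}\qquad\text{and}\qquad b^{\,d^2/4+O(d)}.$$
Our example reverses the comparison of the two representations. In terms of its size $n$, a random walk reaches the goal in $O(\sqrt{\log n})$ expected steps, while Q-learning with action penalties first visits $n^{1-o(1)}$ states with high probability.

Other weaknesses of optimistic exploration are known. Koenig (1998) showed that moving to the closest unvisited state is not worst-case optimal. Zhang, Tang, and Yao (2019) gave examples in which systematic exploration strategies lose a polynomial factor. Ayesta et al. (2025) showed that Q-learning can fail in infinite state spaces. Nakhost and Müller (2012), Liu and Brunskill (2018), and Laidlaw, Russell, and Dragan (2023) identified conditions that favor random exploration.

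Closest in spirit are the super-exponential lower bounds for UCT by Coquelin and Munos (2007), corrected and extended by Orseau and Munos (2024). Those examples use misleading rewards against a method that averages returns. Ours has uniform rewards, and the values stay admissible throughout. We know of no earlier size-independent analysis of the algorithms of Koenig and Simmons.

## 2. Notation and Assumptions

State spaces are finite and, except in Section 7, deterministic. They have $n$ states and $e$ **actions**, by which we mean state-action pairs. Each non-goal state $s$ has a nonempty set $A(s)$ of at most $b$ actions, where $b\ge2$. Action $a$ leads to $succ(a)$.

The **goal distance** $gd(s)$ is the length of a shortest path from $s$ to a goal. The **depth** is $\max_s gd(s)$, and we assume that it is at most $d$. As in (Koenig and Simmons, 1996), distances between non-goal states may be larger.

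We write $T$ for the number of steps until the agent enters a goal. We write $H$ for the expected value of $T$ for a uniform random walk, maximized over all start states. Finally, $x^+=\max(x,0)$. Asymptotic statements refer to $d\to\infty$, and we do not optimize constants.

## 3. A Framework for Optimistic Agents

We work with costs $q(a)=-Q(a)$. Let $u(s)=\min_{a\in A(s)}q(a)$, with $u=0$ at goals. A superscript $t$ refers to the moment at which step $t$ is selected. The **value** of a step from $s$ is $u(s)$ at that moment.

Unless we say otherwise, **Q-learning** starts with $q=0$, chooses uniformly among the actions of least cost in the current state, and updates the chosen action by
$$q(a):=1+u(succ(a)).$$
Koenig and Simmons (1996, Theorem 2) proved that $T=O(ed)$ for every start state and all tie-breaking. They also showed that, with learning rate one, the same action sequences result from discounting, from $\hat{\text{Q}}$-learning, and from one-initialized values with discounted goal rewards (their Section 6.1 and Note 3). Our bounds for Q-learning therefore cover these variants.

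Some of our results hold for a larger class of agents.

**Definition.** An agent is **optimistic with rate** $\alpha\in(0,1]$ if it maintains costs with the following properties.

- **(O1)** An action has cost zero until it is first executed. Costs never decrease, and $q(a)\le1+u(succ(a))$ at all times.
- **(O2)** The agent executes an action of least cost. On its first visit to a state it chooses uniformly, independently of the past.
- **(O3)** If $a$ is executed in step $t$, then $q^{t+1}(a)\ge(1-\alpha)q^t(a)+\alpha\,(1+u^t(succ(a)))$.

This class contains undiscounted Q-learning with learning rate $\alpha$. It allows any number of further updates of previously executed actions, as in DYNA (Sutton, 1990), action replay (Lin, 1992), and prioritized sweeping (Moore and Atkeson, 1993). It also contains the agent that always heads for a closest unexecuted action and breaks ties randomly.

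By (O1),
$$u(s)\le j+u(s')\quad\text{whenever a path of $j$ actions leads from $s$ to $s'$.}\tag{1}$$
Before termination, all actions that enter a goal have cost zero. Hence $u(s)\le gd(s)-1$ for every non-goal state $s$.

## 4. The Goal-Reward Representation

Zero-initialized Q-learning with goal rewards and random tie-breaking is a random walk until it finds a goal. We recall the standard size-independent bounds, whose episodic counterpart is Theorem 1 of Laidlaw, Russell, and Dragan (2023).

Fix in each non-goal state a **good action** that decreases the goal distance. The walk chooses it with probability at least $1/b$, and $d$ good actions in a row suffice. Thus
$$H\le b+b^2+\dots+b^d\le2b^d.$$

Conversely, let the states be the words of length $d$ over $b$ letters, and let each action drop the first letter and append a new one. Every choice of goal gives depth at most $d$. If the goal is chosen uniformly, every uninformed agent needs at least $(b^d-1)/2$ expected steps. As a function of $b$ and $d$, the random walk is therefore worst-case optimal up to a constant factor.

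## 5. The Action-Penalty Representation

We first prove upper bounds, then construct state spaces that match them, and finally generalize the lower bound to all optimistic agents.

### 5.1. Upper Bounds

Koenig and Simmons charge steps to changes in the sum of all Q-values. To remove the dependence on $n$, we restrict their idea to the neighborhood of one state.

**LEMMA 1** *Let $a\in A(s)$, and let $k\ge0$ be an integer. Let $P_j$ count the paths of $j$ actions that begin with $a$ and have neither $s$ nor a goal as an intermediate state. An optimistic agent executes $a$ with $q(a)\le k$ at most*
$$1+\frac1\alpha\sum_{j=1}^{k+1}(k+2-j)P_j$$
*times. In particular, it makes at most $5b^{k+1}/\alpha$ steps of value at most $k$ from any one state.*

*Proof.* Give each such path of length $j\le k+1$ the weight $(k+2-j-q(a'))^+$, where $a'$ is its last action. No weight ever increases, and the total weight $\Phi$ starts at $\sum_j(k+2-j)P_j$.

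Suppose that $a$ is executed in step $t$ with $q(a)\le k$, and that the next step from $s$ is step $t+J$. It suffices to show that $\Phi$ falls by at least $\alpha$ in between. Let $s_i$ and $a_i$ be the state and action of step $t+i$, and put
$$g_i=(k+1-i-u^{t+i}(s_i))^+\quad(0\le i<J),$$
$$g'_i=(k+1-i-u^{t+i-1}(s_i))^+\quad(1\le i\le J),$$
and $g_J=g'_J$. Note that $g_i\le g'_i$.

We claim that $\Phi$ falls by at least $\alpha(g_i-g_{i+1})$ between times $t+i$ and $t+i+1$. This is trivial if $g_i=0$. Otherwise $i\le k$, and the path $a_0\dots a_i$ has weight $g_i$. By (O3), its weight falls by at least $\alpha(g_i-g'_{i+1})$.

If $g'_{i+1}=g_{i+1}$, the claim follows. If not, then $i+1<J$ and $i+1\le k$. Extend the path by an action that has least cost in $s_{i+1}$ at time $t+i$. The weight of this longer path falls from $g'_{i+1}$ to at most $g_{i+1}$, which again gives the claim.

The total decrease is at least $\alpha(g_0-g_J)$. Here $g_0\ge1$, and $g_J\le(g_0-J)^+\le g_0-1$ because $u(s)$ does not decrease. This proves the first statement.

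For the second, $P_j\le b^{j-1}$ bounds the sum by $b^k\sum_{i\ge0}(i+1)b^{-i}\le4b^k$. Now add over the actions of the state. ∎

In particular, $s$ is visited at most $5b^{gd(s)}/\alpha$ times, so every optimistic agent terminates. The number of visits can grow by roughly this factor from one goal distance to the next, which leads to a quadratic exponent. For Q-learning we can halve the exponent, because each unit of depth either builds up values or multiplies visits.

**THEOREM 1** *Every optimistic agent with rate $\alpha$ satisfies $E[T]\le2(5b/\alpha)^d\,b^{d(d+1)/2}$. Q-learning satisfies $E[T]\le2(24b)^d\,b^{d^2/4}$.*

*Proof.* Let $R(i,k)$ be the expected number of times $t\le T$ at which the current state has goal distance $i$ and value at least $k$. Then $R(0,0)=1$, $R(0,k)=0$ for $k\ge1$, and $E[T]=\sum_{i=1}^dR(i,0)$.

A first visit to a state executes its good action with probability at least $1/b$. The expected number of distinct visited states of goal distance $i$ is thus at most $bR(i-1,0)$. Lemma 1 gives $R(i,0)\le(5b^{i+1}/\alpha)R(i-1,0)$, and the first bound follows.

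For Q-learning, all costs are integers. The steps counted by $R(i,k)$ are of two kinds.

- *The good action has least cost.* It is then executed with probability at least $1/b$, and by (1) it leads to a state of value at least $k-1$. These steps contribute at most $bR(i-1,(k-1)^+)$.
- *The step has a value $j\ge k$, and the good action costs at least $j+1$.* An earlier execution of the good action must then have led to a state of value at least $j$. The expected number of states in which this happens is at most $R(i-1,j)$. Each of them has at most $5b^{j+1}$ steps of value $j$.

Put $w(j,k)=b$ for $j=k-1$, and $w(j,k)=6b^{j+1}$ for $j\ge k$. We have shown that
$$R(i,k)\le\sum_{j\ge(k-1)^+}w(j,k)\,R(i-1,j).$$
Hence $R(i,0)$ is at most the sum of $\prod_{p=1}^i w(k_{p-1},k_p)$ over all sequences of nonnegative integers with $k_0=k_i=0$ and $k_p\le k_{p-1}+1$.

There are at most $4^i$ such sequences, since the $i$ numbers $k_{p-1}+1-k_p$ are nonnegative and sum to $i$. A sequence with maximum $\mu$ increases at least $\mu$ times. Its product is therefore at most $(6b)^ib^{\mu(i-\mu)}\le(6b)^ib^{i^2/4}$. Summing over $i$ gives the second bound. ∎

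### 5.2. Hard State Spaces

Suppose that the only way from a state to the goal has acquired cost $\beta$. The agent will not take it again before it has executed every action within distance $\beta-1$. We place exponentially many similar states at the edge of this neighborhood. Each of them learns that its own way back costs $\beta$, and so the agent searches their neighborhoods as well. A short chain of resets keeps a random walk out of almost all of this structure.

The construction has integer **budgets** $64\le\beta_0\le\dots\le\beta_L$ and positive integer lengths $\ell_0,\dots,\ell_L$ with $\ell_{i+1}\le\beta_i$. Let $r=\lfloor\log_2d\rfloor$ and $\Lambda=\sum_i\ell_i$. For a budget $\beta$, put
$$m=m(\beta)=\lceil\log_2(16\beta)\rceil,\qquad h=\beta-m-1,\qquad K(\beta)=\frac{b^h}{32\beta^2}.$$
Since $\beta\ge64$,
$$K(\beta)\ge b^{\,\beta-3\log_2\beta-11}\ge b^{\beta/2}.\tag{2}$$

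The state space is built around a rooted tree of **hubs** with levels $0,\dots,L$. The root is the start state. A hub of level $i$ has an action *up*. This action begins a **corridor** of $\ell_i$ actions, whose intermediate states have one action each. For $i\ge1$, the corridor ends at the parent hub.

The corridor of the root ends at the first state of a **chain** of $r$ states. Each chain state has one action that returns to the root and one that moves forward. The last forward action enters the only goal. The chain, like the filter below, is the reset state space of Koenig and Simmons.

A hub of level $L$ has no other action. A hub $x$ of level $i<L$, with budget $\beta=\beta_i$, has a second action *down* that leads into the following structure (Figure 1).

- The **filter** is a sequence of $m$ states. Each has a forward action and a **reset** to $x$. The last forward action leads to the empty word of the tree.
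- The **tree** consists of the words over $\{1,\dots,b\}$ of length less than $h$ that do not contain $m$ consecutive ones. Word $w$ has one action for each letter $\sigma$. If $w\sigma$ ends in $m$ ones, this action is a reset to $x$. Otherwise it leads to $w\sigma$ if $|w\sigma|<h$, and it is an **exit** if $|w\sigma|=h$.
- The exits are divided into as few groups of size at most $8\beta$ as possible. All exits of a group lead to one new hub of level $i+1$, a **child** of $x$.

```
                parent hub
                    ^
                    | corridor, beginning with "up"
      +---------> hub x
      |             | "down"
      +- resets - filter
      |             |
      +- resets -  tree
                  / | \   exits
                 children
```
*Figure 1.* A hub. Every child is the top of a structure of the same kind.

A **pass** from $x$ starts with *down* and ends at the next arrival in $x$. Its value is that of its first step. Every pass is completed before termination, since all paths from below $x$ to the goal go through $x$.

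The **route** of a pass is its initial part, up to and including the first reset or exit. Each action on a route has a fixed **position**: *down* has position 1, and exits have position $\beta$.

The tree has at most $2b^{h-m}$ resets and at least $b^h(1-hb^{-m})$ exits. From $b^m\ge16\beta$ and $b^h\ge64\beta^2$ we obtain, counting the resets of the filter as well,
$$\tfrac{15}{16}b^h\le\#\text{exits}\le b^h,\qquad\#\text{resets}\le\frac{b^h}{4\beta},\qquad\#\text{children}\le\frac{b^h}{4\beta}.\tag{3}$$

These state spaces are easy for a random walk.

**LEMMA 2** *The depth is at most $r+\Lambda+m(\beta_L)$, and $H\le\beta_L+5\Lambda+(\ell_0+6)d$.*

*Proof.* Hubs, corridor states and chain states have goal distance at most $r+\Lambda$. A filter state reaches a hub in one step. A tree state reaches one within $m$ steps by repeating the letter 1. This bounds the depth.

We show by downward induction that a random walk gets from a hub of level $i$ to the end of its corridor in at most $\ell_i+4$ expected steps. This is clear for $i=L$. For $i<L$, the walk makes one pass on average before it chooses *up*. A pass spends at most two expected steps in the filter and crosses it with probability $2^{-m}$. Its expected length is thus at most
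$$3+2^{-m}(h+\ell_{i+1}+4)\le4.$$

It follows that the walk reaches the root or the goal from any state within $\beta_L+5\Lambda$ expected steps. From the root, it makes $2^r\le d$ attempts at the chain on average. Each attempt has expected length at most $\ell_0+6$. ∎

### 5.3. Complexity Analysis

Q-learning moves information back along a path by one action per traversal.

**LEMMA 3** *Consider a path of $j$ actions without self-loops, whose last state has value at least $c$. After Q-learning has made $j$ further traversals of it, one after another, its first action costs at least $c+j$.*

*Proof.* We show that, after traversal $p$, the $p$th action from the end costs at least $c+p$. For $p=1$ this is the update rule. In traversal $p+1$, that action is selected greedily, so its state has value at least $c+p$. The preceding step did not change this value, and used it for its own update. ∎

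**Definition.** A hub is **saturated** if its value reaches its budget before termination.

The central fact is that saturation spreads to exponentially many children, however ties are broken.

**LEMMA 4** *Under Q-learning, let $x$ be a saturated hub of level $i<L$, and let $\beta=\beta_i$. At least $K(\beta)$ children $y$ have the following property: during a pass from $x$ of value $\beta-1$, the agent executes the action up of $y$ while it costs at least $\beta-1+\ell_{i+1}$.*

*Proof.* Call a pass from $x$ **late** if its value is $\beta-1$. For an action $a$ of position $j$, let $D(a)$ count its executions with $q(a)=\beta-j$. The number of late passes is $D(down)$.

By saturation and (1), an action of position $j$ eventually costs at least $\beta-j+1$. In particular, every exit $a$ is executed, and $D(a)=1$.

Now let $a$ be neither a reset nor an exit, so that $j<\beta$, and let $v=succ(a)$. Only $a$ leads to $v$. The first execution of $a$ has cost $0\ne\beta-j$. The cost at execution $p+1$ is one more than the value of the $p$th step from $v$. Moreover, every step from $v$ of value $\beta-j-1$ is followed later by another execution of $a$, since $q(a)$ still has to rise. Therefore $D(a)$ equals the number of steps from $v$ of value $\beta-j-1$, that is,
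$$D(a)=\sum_{a'\in A(v)}D(a').$$
Expanding this identity from *down* shows that there are at least as many late passes as exits.

Each route is used by at most $\beta$ late passes. Indeed, after $\beta$ of them, Lemma 3 gives $q(down)\ge\beta$. Here we take $c=0$ if the route ends in an exit, and $c=\beta-1$ if it ends in a reset.

By (3), at most $b^h/4$ late passes have routes that end in resets. At most $b^h/4$ enter children that receive no more than $\beta$ late passes each. At least $b^h/4$ late passes remain, and no child receives more than $8\beta^2$. Hence at least $K(\beta)$ children receive more than $\beta\ge\ell_{i+1}$ late passes.

Each of these passes returns through the corridor of the child while $u(x)\ge\beta-1$. By Lemma 3, traversal $\ell_{i+1}+1$ begins with $q(up)\ge\beta-1+\ell_{i+1}$. ∎

Thus a corridor of length one preserves the budget, and a longer corridor increases it. For an integer $B$ with $64\le B\le d/2$, let $X(d,B)$ be the state space with
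$$\beta_0=\ell_0=64,\qquad\beta_{i+1}=\min(2\beta_i-1,B),\qquad\ell_{i+1}=\beta_{i+1}-\beta_i+1,$$
and $L=d-B-r-m(B)$. Then $\Lambda=\beta_L+L$, and $\beta_i=B$ for all $i\ge\log_2B$. By Lemma 2, the depth is at most $d$ and $H\le76d$.

The best choice spends half of the depth on the budget and half on the levels.

**THEOREM 2** *For every $b\ge2$ and all large $d$, the state space $X(d,\lfloor d/2\rfloor)$ has depth at most $d$ and at most $b^{d^2/4}$ states, and satisfies $H\le76d$. With probability $1-o(1)$, Q-learning visits at least $b^{\,d^2/4-O(d\log d)}$ distinct states before it reaches the goal.*

*Proof.* Let $B=\lfloor d/2\rfloor$. There are at most $b^{Bi}$ hubs of level $i$. A hub with its corridor, filter and tree has at most $b^B$ states. Hence $n\le b^{B(L+2)}\le b^{B(d-B)}\le b^{d^2/4}$.

The agent must visit all $r$ chain states. Each first visit returns it to the root with probability $1/2$, independently of the past. Since $r\to\infty$, the number of traversals of the root's corridor exceeds any fixed constant with probability $1-o(1)$. If there are 65 traversals, the root is saturated by Lemma 3.

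The agent selects *up* only when this action has least cost. The children provided by Lemma 4 are therefore saturated. By induction, the number of visited hubs of level $L$ is at least
$$\prod_{i<L}K(\beta_i)\ge K(B)^{L-\lceil\log_2B\rceil}.$$
Now use (2) and $L=d/2-O(\log d)$. ∎

The depth of a state space is at most $H$. Theorems 1 and 2 therefore also determine how slow Q-learning can be when a random walk is fast.

**COROLLARY 1** *Over deterministic state spaces with at most $b$ actions per state and depth at most $d$, the worst-case expected number of steps of Q-learning is $b^{(1/4+o(1))d^2}$. Over those with $H\le H_0$, it is $b^{\Theta(H_0^2)}$ as $H_0\to\infty$.*

### 5.4. Generalization to Learning Rates and Action Models

Lemma 4 relies on the exact timing of the updates. For other optimistic agents, Lemma 1 shows that most exits are still used when the value of the hub is within a constant of its budget. Corridors of constant length make up the difference.

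**THEOREM 3** *For every $\alpha\in(0,1]$ there are $c,C>0$ with the following property. For every $b\ge2$ and all large $d$, there is a state space of depth at most $d$ with $H\le Cd$ in which every optimistic agent with rate $\alpha$ visits at least $b^{cd^2}$ distinct states with probability $1-o(1)$.*

*Proof.* Let $\kappa=\lceil\log_2(32/\alpha)\rceil$, $\ell=2\kappa+4$, and $N(\beta)=\lceil\alpha^{-1}\ln(4\beta)\rceil$. Choose $\beta_0\ge64$, depending only on $\alpha$, such that all $\beta\ge\beta_0$ satisfy
$$\ell N(\beta)\le\beta\qquad\text{and}\qquad1+2\beta^2/\alpha\le2^h/8.$$
Use the construction with $\beta_i=\beta_0+i$, $\ell_0=2\beta_0$, $\ell_i=\ell$ for $i\ge1$, and $L=\lfloor d/(2\ell)\rfloor$. Lemma 2 gives the bounds on the depth and on $H$.

We first replace Lemma 3. Suppose that $u(succ(a))\ge z$, where $0\le z\le2\beta-1$. By (O3), $N(\beta)$ further executions of $a$ give
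$$q(a)\ge(z+1)\bigl(1-(1-\alpha)^{N(\beta)}\bigr)\ge z+\tfrac12.$$
Apply this backwards along a corridor of length $j$ whose end has value at least $z$. After $jN(\beta)$ traversals we have $q(up)\ge z+j/2$, provided that $z+j/2\le2\beta-1$. A constant number of traversals therefore saturates the root. As in Theorem 2, they occur with probability $1-o(1)$.

Now let $x$ be a saturated hub of level below $L$ with budget $\beta$, and let $k=\beta-1-\kappa$. Apply Lemma 1 to *down*. We have $P_j\le2$ for $j\le m+1$ and $P_{m+1+j}\le b^j$. The number of passes of value at most $k$ is thus at most
$$1+\alpha^{-1}\bigl(2\beta^2+4b^{h-\kappa}\bigr)\le b^h/4.$$

By (1) and (O1), every exit is executed. Hence at least $b^h/2$ exits are used by passes of value above $k$. By (3), children with at most $\beta$ of these exits account for at most $b^h/4$ of them. At least $b^h/(32\beta)\ge K(\beta)$ children are therefore entered by more than $\beta\ge\ell N(\beta)$ such passes.

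In each of these children, the agent eventually selects *up* at a cost of at least $k+\ell/2=\beta+1$. They are thus saturated. By induction and (2), the agent visits at least $\prod_{i<L}K(\beta_i)\ge b^{L^2/4}$ hubs. ∎

Together with Theorem 1, this determines the order of the exponent for the whole class.

**COROLLARY 2** *For fixed $\alpha$, every optimistic agent with rate $\alpha$ needs $b^{\Theta(d^2)}$ expected steps in the worst case over deterministic state spaces of depth at most $d$.*

## 6. Combining the Two Behaviors

Each representation can be far better than the other. We now examine two ways of mixing random steps into Q-learning.

### 6.1. Using Occasional Random Actions

In each step, **$\varepsilon$-greedy Q-learning** tosses a coin. With probability $\varepsilon$ it chooses an action uniformly, and otherwise it makes a greedy step. Its update is that of Q-learning, so (O1) holds. The argument of Section 4 gives $E[T]\le2(b/\varepsilon)^d$. For $b^{-d}\le\varepsilon\le b^{-320}$, the next theorem matches this bound up to a constant factor in the exponent.

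**THEOREM 4** *Let $d$ be large and $0<\varepsilon\le b^{-320}$, and put $M=\min(1/\varepsilon,b^d)$. There is a state space of depth at most $d$ with $H\le76d$ in which $\varepsilon$-greedy Q-learning needs at least $M^{d/27}$ steps with probability at least $1/2$.*

*Proof.* Use $X(d,B)$ with $B=\lfloor\frac15\log_bM\rfloor$, and let $Z=b^{2B}$. Give each hub its own infinite sequence of coins, used for the steps from the hub, its filter and its tree. The hub is **calm** if its first $2Z$ coins prescribe greedy steps.

Call a pass greedy if all steps of its route are greedy. Call a hub **properly saturated** if it is saturated and all its passes of value below its budget are greedy.

Lemma 4 remains true for properly saturated hubs. By (1), every route step counted in its proof occurs while $u(x)<\beta$, and is thus greedy. Lemma 3 needs greedy choices only at intermediate states, and those of a corridor have a single action.

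As in Lemma 4, each route is used by at most $\beta$ greedy passes of each value below $\beta$. The routes of all these passes, together with one further route, have at most $2\beta^3b^h+\beta<Z$ steps.

We claim that a calm hub $y$ is properly saturated if one of its first $Z$ executions of *up* has cost at least its budget. Let $t$ be this step. Let $t'$ be the first step from $y$ whose value is at least the budget, or infinity if there is none.

Consider the steps that use coins of $y$, precede $t'$, and are no later than $t$. Suppose that one of them is not greedy. Up to and including the first such step, there are at most $Z$ executions of *up* and fewer than $Z$ route steps. This contradicts calmness, so all these steps are greedy. If $t<t'$, then step $t$ is greedy and has value at least the budget, which is impossible. Thus $t'\le t$, and the claim follows.

The claim applies to a calm root if its corridor is traversed 65 times, which happens with probability $1-o(1)$ as before. It also applies to every calm child that Lemma 4 provides for a properly saturated hub, since that hub makes fewer than $Z$ passes of value below its budget.

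Call a hub **reliable** if it is calm and at most one of its children is unreliable. A hub fails to be calm with probability at most $p=2Z\varepsilon$, and $2Zp\le4b^{-B}\le1$. It has at most $b^B$ children, whose reliability depends on disjoint sets of coins. By downward induction, it is unreliable with probability at most
$$p+\tfrac12Z(2p)^2\le2p.$$

With probability at least $1/2$, the root is therefore reliable and properly saturated. Every such hub of level $i<L$ has at least $K(\beta_i)-1\ge b^{\beta_i/3}$ visited children of the same kind. Since $B\le d/5$, at least $2d/3$ levels below $L$ have budget $B$. Hence $T\ge b^{2Bd/9}$. Finally, $B\ge\frac16\log_bM$. ∎

In the reset state space of depth $d$, each attempt of this algorithm succeeds with probability at most $(1-\varepsilon/2)^{d-1}$. Polynomial expected time there requires $\varepsilon=O((\log d)/d)$, which leads to the following trade-off.

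**COROLLARY 3** *Fix $b$, and let $\varepsilon>0$ depend only on $d$. If $\varepsilon$-greedy Q-learning takes polynomial expected time in reset state spaces, then it takes $d^{\Omega(d)}$ expected steps in some state spaces of depth at most $d$ with $H=O(d)$.*

### 6.2. Using Alternating Phases

The standard technique of restarts with growing time limits (Luby, Sinclair, and Zuckerman, 1993) does combine the two guarantees. In phase $j=0,1,\dots$, run Q-learning from fresh zero values for $2^j$ steps, and then walk randomly for $2^j$ steps.

The bound of Koenig and Simmons holds from every state, so $T=O(ed)$ always. Once $2^j\ge4H$, each phase fails with probability at most $1/4$ by Markov's inequality, while the phase lengths only double. Hence also $E[T]=O(H)$. The quadratic exponent is thus avoidable without giving up the $O(ed)$ guarantee.

## 7. Extensions

We comment on three changes to the setting.

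- *Exploration Algorithm:* The $Q_{map}$-learning algorithm of Koenig and Simmons tries new actions in the same order as Q-learning and travels between them on shortest known paths. It visits the same states and is never slower. Since Theorem 2 counts distinct states, Corollary 1 holds for it as well.

- *Distances:* Our lower bounds need states that are far from the start, although all states are close to the goal. If every state is also within distance $d$ of the start, then $n\le2b^d$, and $O(ed)$ is already $O(db^{d+1})$.

- *Non-Determinism:* If an opponent selects action outcomes, $\hat{\text{Q}}$-learning has no size-independent bound. Its update is $q(a):=\max(q(a),1+u(s'))$ for the observed outcome $s'$. Take a root with a corridor of two actions and a chain of two states. Give the root a second action with $N$ outcomes, each of which leads straight back. The worst-case goal distances are at most five. With probability $1/4$, the first visits to both chain states return to the root, after which *up* costs at least two. By choosing new outcomes, the opponent keeps the cost of the second action at most one for $N$ executions. Thus $E[T]\ge N/4$. This is a form of the familiar "noisy television" effect (Burda et al., 2019).

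## 8. Conclusion

We have determined how far random tie-breaking frees the $O(ed)$ bound for Q-learning from the size of a deterministic state space. The expected number of steps is at most $b^{d^2/4+O(d)}$, and the constant $1/4$ cannot be improved, even where a random walk needs only $O(d)$ steps. For undiscounted optimistic agents, neither another fixed learning rate nor additional planning removes the quadratic exponent.

The choice between the two representations therefore depends on the task. Action penalties guarantee polynomial time in the size of the state space, while goal rewards give the optimal worst-case dependence on its depth. An agent that alternates between the two behaviors obtains both guarantees.
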